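\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\def\Q{\mathbb Q}
\def\E{\mathbf E}
\def\st{\operatorname{St}}
\def\enc{\operatorname{StEnc}}
\def\dec{\operatorname{StDec}}
\def\tr{\operatorname{tr}}
\def\rank{\operatorname{rank}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}
\title{Proving the Limits of Perfect Steganography by Linear Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
B.~Ryabko and D.~Ryabko proved that, for some sources of $n$-letter covertexts with entropy at least $n-1$, no stegosystem of subexponential Kolmogorov complexity hides a linear number of bits with perfect security. We prove a stronger statement in a few lines, in the same model (a deterministic encoder, no key, no decoding errors). If the probabilities of the covertexts of length $n$ are linearly independent over the rationals, then a perfectly secure stegosystem hides nothing, whatever its complexity.

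The original proof concerns uniform distributions on half of the binary words of length $n$. A rank estimate shows that for one such distribution, hiding $\delta n$ bits on average with perfect security requires complexity at least $\delta2^{n-3}-n-1$. This improves the dependence on $\delta$ from quadratic to linear. We also give a short proof that the stegosystem of the same authors is perfectly secure for Markov sources of known order, and that its speed tends to the entropy if the source is stationary and the alphabet is finite. This last proof adapts a known argument from random number generation.
\end{abstract}
\end{frontmatter}

\section{Introduction}
In this work we give short proofs of the two theorems of B.~Ryabko and D.~Ryabko \cite{RR11} on perfectly secure steganography. One theorem provides an optimal stegosystem for finite-memory sources of covertexts. The other says that some sources of very high entropy admit no stegosystem that is at once secure, fast and simple. Our main contribution is a proof of this impossibility theorem that consists of comparing coefficients in one linear equation.

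The notion of perfect security is due to Cachin \cite{Cachin}: embedding the hidden text must leave the distribution of the covertexts unchanged. For i.i.d.\ sources with unknown statistics, a perfectly secure stegosystem whose speed tends to the entropy was given in \cite{RR09}. Theorem~1 of \cite{RR11} extends it to Markov sources of a known order.

The impossibility theorem, Theorem~2 of \cite{RR11}, is the following statement.
\begin{quote}
$(*)$ Given $\delta>0$, one can choose distributions $P_n$ on the words of length $n$, of entropy at least $n-1$, with the following property. If the stegosystems $\st_n$ have speed at least $\delta$ and Kolmogorov complexity $2^{o(n)}$, then $\st_n$ is perfectly secure for $P_n$ for only finitely many $n$.
\end{quote}
The only earlier proofs we know are those of \cite{RRisit} and \cite{RR11}, which are variants of one argument. There $P_n$ is uniform on a set of maximal Kolmogorov complexity. The codewords are split according to the first hidden bit, and the conditional complexity of one part is bounded from below using Stirling's formula. That part is then reconstructed by iterating the encoder, with a further probabilistic argument to show that the iteration misses nothing.

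None of these steps is needed. The idea of our proof can be seen on a source with two covertexts $a$ and $b$, whose probabilities are in the ratio $1:\sqrt2$. Suppose that the sender, Alice, replaces $a$ by $b$ with probability $\alpha$, and $b$ by $a$ with probability $\beta$. The distribution is preserved only if $\alpha=\beta\sqrt2$. But her choice depends on finitely many fair secret bits, so $\alpha$ and $\beta$ are rational, and hence both are zero. Thus she never changes the covertext, and no secret is passed. The same reasoning works for $2^n$ covertexts. It proves $(*)$ for all $\delta$ at once, with no exceptional $n$ and no assumption on complexity (Theorem~\ref{th:main}).

The proof in \cite{RR11} yields more than $(*)$ states. Its sources do admit fast secure stegosystems, and it shows that all of these have complexity $\Omega(2^n)$. So that nothing is lost, we derive this from the same linear equation, by estimating the dimension of its solution space (Theorem~\ref{th:flat}). This gives a second proof of $(*)$, with a bound that is optimal up to a constant factor for fixed $\delta<1$ and large $n$.

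Several ingredients have precedents. Filler and Fridrich \cite{FF} showed that the cover distributions for which a fixed mutually independent embedding operation is perfectly secure are described by a linear space. In random number generation, linear independence of the probabilities of types, as functions of the parameters of the source, is used to characterize universal generators \cite[Lemma~1]{ZB}. Seroussi and Weinberger \cite[Corollary~1]{SW} deduce that a generator which is exact for one generic Markov source is exact for all sources of that order; our choice of $P_n$ is in the same spirit. Uniform distributions on complex or random sets are the hard sources in \cite{RRisit,RR11} and in the bounds of Dedi\'c, Itkis, Reyzin and Russell \cite{DIRR} on the number of samples that an encoder must draw.

For the theorem on Markov sources we claim no new idea. The stegosystem uses the partition by which Elias \cite{Elias} improved the random bit generator of von Neumann \cite{vN}. The yield of such generators can be estimated by the chain rule for entropy, as in \cite[Theorem~2]{BCG}; see \cite{HHPR} for counting classes in the Markov case, and \cite{SW} for sharper estimates when all transition probabilities are positive. We apply the chain rule directly to the final partition. This replaces the three estimates used in \cite{RR11}: the size of a type class, the law of large numbers, and the loss from rounding to powers of two.

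{\bf Contents.} Section~\ref{sec:def} fixes the model. Section~\ref{sec:markov} treats Markov sources. Section~\ref{sec:lim}, which does not depend on Section~\ref{sec:markov}, contains the proof of the impossibility theorem, followed in Section~\ref{sec:flat} by the complexity bound for uniform sources.

\section{Definitions and notation}\label{sec:def}
We work in the model of \cite{RR11}. The alphabet $A$ has at least two letters, and is finite or countable unless stated otherwise. Logarithms are binary. We write $H$ for the Shannon entropy of a random variable and $h(P)$ for that of a distribution $P$.

Alice receives {\em covertexts} $x^*=x_1x_2\dots$ over $A$ from a source $\mu$. She also holds a {\em secret text} $y^*=y_1y_2\dots$ of independent fair bits, independent of $x^*$.

\begin{definition}[stegosystem]
A {\bf stegosystem} $\st$ with block length $n$ consists of a partial function $\enc\colon A^n\times\{0,1\}^*\to A^n$ and a function $\dec\colon A^n\to\{0,1\}^*$ such that
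\begin{equation}\label{eq:dec}
\dec(\enc(x,v))=v\quad\text{whenever $\enc(x,v)$ is defined.}
\end{equation}
Given a block $x$ of $n$ covertext letters, Alice takes the longest prefix $v$ of the unsent secret text for which $\enc(x,v)$ is defined, and transmits $\enc(x,v)$. If there is no such prefix, the system fails. The {\bf speed of transmission} is $L_n(\st)=\E|v|/n$, where $v$ is the prefix sent with the first block.
\end{definition}

\begin{definition}[perfect security]
A stegosystem is {\bf perfectly secure} for $\mu$ if the transmitted sequence is defined almost surely and has distribution $\mu$.
\end{definition}

The {\em Kolmogorov complexity} $K(\st)$ is the length of a shortest binary program that describes $\st$ on a fixed universal machine. We need only one fact about it, which follows by counting programs: for any real $t$, fewer than $2^{t+1}$ stegosystems have complexity less than $t$.

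\section{The universal stegosystem for Markov sources}\label{sec:markov}
We first recall the sources and the stegosystem considered in \cite{RR11}.

\begin{definition}
A source $\mu$ is {\bf $k$-order Markov} if there are transition probabilities $q$ such that, for all $t\ge k$,
\begin{equation}\label{eq:markov}
\mu(x_1\dots x_t)=\mu(x_1\dots x_k)\prod_{i=k+1}^{t}q(x_i\mid x_{i-k}\dots x_{i-1}).
\end{equation}
If $\mu$ is stationary, its $k$-order entropy is $h_k(\mu)=H(x_{k+1}\mid x_1\dots x_k)$.
\end{definition}

Put two words of $A^n$ in the same {\em class} if they have the same first $k$ letters, the same last $k$ letters, and the same number of occurrences of each subword of length $k+1$. Every class is finite. List its words in an agreed order, write its size as a decreasing sum of distinct powers of two, and cut the list into consecutive {\em cells} of these sizes. For example, a class of $13$ words is cut into cells of $8$, $4$ and $1$.

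If the covertext block lies in a cell of size $2^j$, Alice reads $j$ secret bits and transmits the word of that cell whose position, counted from zero, they represent. The receiver finds the cell of this word and writes down its position as a $j$-bit string. This is the stegosystem $\st_n^k(A)$ of \cite{RR11}. There $j$ is described, equivalently, as the highest binary place in which the index of the block in its class differs from the size of the class.

\begin{theorem}[{\cite[Theorem~1]{RR11}}]\label{th:markov}
Let $\mu$ be a $k$-order Markov source, $k\ge0$.
\begin{itemize}
\item[(i)] For every $n$, the stegosystem $\st_n^k(A)$ is perfectly secure for $\mu$.
\item[(ii)] If $A$ is finite and $\mu$ is stationary, as in \cite{RR11}, then its speed is $L_n=h_k(\mu)+O((\log n)/n)$.
\end{itemize}
\end{theorem}

\begin{proof}
If $n\le2k$, the classes are singletons and Alice changes nothing. So let $n>2k$.

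(i) Condition on the cells $C_1,\dots,C_r$ of the first $r$ blocks. They determine the first $k$ letters of the concatenated blocks. They also determine the counts of its subwords of length $k+1$, because a subword that crosses a boundary has at most $k$ letters on each side, and these letters are fixed. By~(\ref{eq:markov}), the input is therefore uniform on $C_1\times\dots\times C_r$. So is the output, which is selected from this set by $\sum_i\log|C_i|$ fair bits.

(ii) The first block $u$ is uniform on its cell $C$ given $C$, and $C$ is a function of $u$. Hence
$$
nL_n=\E\log|C|=H(u\mid C)=H(u)-H(C).
$$
Here $H(u)=H(x_1\dots x_k)+(n-k)h_k(\mu)$. There are at most $|A|^{2k}(n+1)^{|A|^{k+1}}$ classes, each with at most $1+n\log|A|$ cells, so $H(C)=O(\log n)$.
\end{proof}

\begin{remark}
Markov sources are defined in \cite{RR11} through probabilities of individual letters, which is the setting used above. Statement (i) also extends to any standard Borel alphabet, with measurably ordered classes. Write the source as $x_t=F(x_{t-k},\dots,x_{t-1},\xi_t)$, where the $\xi_t$ are i.i.d.\ uniform on $[0,1]$ and independent of the first $k$ letters. Now draw the $\xi_t$ instead, with replacement, from a pool of $R$ such variables. Given the pool and the first $k$ letters, the new source is $k$-order Markov on a countable alphabet. The encoder introduces no new letters, so by (i) it preserves each of these conditional distributions, and hence their mixture. On the first $T$ letters the mixture is within $T^2/R$ of $\mu$ in total variation, since this bounds the probability of a repeated draw. It remains to let $R\to\infty$.
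\end{remark}

\section{Limitations on perfectly secure steganography}\label{sec:lim}
As in the corresponding part of \cite{RR11}, there is now a single block, so a source is a distribution $P$ on $A^n$. We take $A=\{0,1\}$ and put $N=2^n$; larger alphabets are covered by Remark~\ref{rem:alphabet}.

Given a stegosystem, let $M(x,z)$ be the probability that Alice transmits $z$ when the covertext is $x$. The matrix $M$ does not depend on the source, and perfect security for $P$ means that
\begin{equation}\label{eq:fix}
P(z)=\sum_x P(x)M(x,z)\quad\text{for all }z.
\end{equation}
Let $\ell(z)=|\dec(z)|$ be the number of secret bits carried by $z$. By~(\ref{eq:dec}), Alice can transmit $z$ only if the secret text begins with $\dec(z)$, so
\begin{equation}\label{eq:small}
M(x,z)\le2^{-\ell(z)}.
\end{equation}

\begin{theorem}\label{th:main}
For every $n\ge1$ there is a distribution $P_n$ on $A^n$ with $h(P_n)\ge n-1$ such that every stegosystem that is perfectly secure for $P_n$ has speed zero. In particular, $(*)$ holds.
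\end{theorem}

\begin{proof}
Choose weights $w(x)\in[1,2]$, $x\in A^n$, that are linearly independent over $\Q$; this can be done one weight at a time, since each choice has to avoid only countably many values. Let $P_n$ be proportional to $w$. Then $P_n(x)\le2/N$ for all $x$, so $h(P_n)\ge n-1$.

Take a stegosystem that is perfectly secure for $P_n$. By~(\ref{eq:dec}), its output depends only on the covertext and the first $\max_z\ell(z)$ secret bits, so the entries of $M$ are rational. By~(\ref{eq:fix}), $w(z)=\sum_x w(x)M(x,z)$. Comparing the coefficients of $w(z)$ gives $M(z,z)=1$. Now~(\ref{eq:small}) gives $\ell(z)=0$ for every $z$, so the speed is zero.
\end{proof}

The source can be made explicit. One may take the weights $2^{j/N}$, $0\le j<N$, which are linearly independent because $t^N-2$ is irreducible over $\Q$ by Eisenstein's criterion. Alternatively, weights in $[1,1+\varepsilon]$ give entropy at least $n-\log(1+\varepsilon)$.

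\subsection{Complexity of stegosystems for uniform sources}\label{sec:flat}
The obstacle in Theorem~\ref{th:main} is arithmetic: it arises because security is exact and the encoder is a function of the covertext and of fair bits. There is no such obstacle for the uniform distribution on a set of $N/2$ words, since using the whole set as one cell hides $n-1$ bits. Here it is the length of the description of the stegosystem that matters.

\begin{theorem}\label{th:flat}
For every $n\ge1$ and $\delta>0$ there is a set $X\subset A^n$ of size $2^{n-1}$ such that every stegosystem $\st$ that is perfectly secure for the uniform distribution on $X$, and has speed at least $\delta$ on it, satisfies
$$
K(\st)\ge\delta2^{n-3}-n-1.
$$
\end{theorem}

\begin{proof}
Say that a stegosystem {\em serves} a set of size $N/2$ if it is perfectly secure and has speed at least $\delta$ for the uniform distribution on that set. We show that one stegosystem serves few sets, and then count the stegosystems. Put $r=\delta N/8$.

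Suppose that $\st$ serves some set $X$. For $z\in X$, (\ref{eq:fix}) and~(\ref{eq:small}) give $2/N\le2^{-\ell(z)}$, so $\ell(z)<n$. The average of $\ell$ over $X$ is at least $\delta n$, so at least $\delta N/2$ words have $\ell(z)\ge1$. For each of them $M(z,z)\le1/2$. Thus $\tr(I-M)\ge\delta N/4$.

The matrix $M$ is nonnegative with row sums at most $1$, so every eigenvalue of $I-M$ has modulus at most $2$. Counted with multiplicity, at most $\rank(I-M)$ of these eigenvalues are nonzero. Therefore
$$
\rank(I-M)\ge\tfrac12\tr(I-M)\ge r.
$$
By~(\ref{eq:fix}), the indicator vector $f$ of any set served by $\st$ satisfies $f(I-M)=0$. This linear system has at most $N-r$ free variables, and hence at most $2^{N-r}$ solutions in $\{0,1\}^N$ (an observation usually credited to Odlyzko \cite{Odlyzko}). So no stegosystem serves more than $2^{N-r}$ sets.

Fewer than $2^{r-n}$ stegosystems have complexity less than $r-n-1$. Together they serve fewer than $2^N/N\le\binom{N}{N/2}$ sets, so some set of size $N/2$ is served by none of them.
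\end{proof}

The argument of \cite{RR11} gives the bound $\gamma2^{n-1}(1+o(1))$, where $\gamma=1-h(\frac{2-\delta}4,\frac{2+\delta}4)\le\delta^2/4$. The linear dependence on $\delta$ in Theorem~\ref{th:flat} is the correct one. Indeed, fix $\delta\in(0,1)$ and the integer $j\ge0$ with $\delta<2^{-j}\le2\delta$. For $n>j$, any set $X$ of size $N/2$ contains $2^{n-1-j}$ words with a common prefix of length $j$. Use these words as one cell and leave all other words unchanged. This stegosystem is perfectly secure for the uniform distribution on $X$, and its speed $2^{-j}(n-1-j)/n$ exceeds $\delta$ for large $n$. It is described by the prefix and one bit for each continuation, that is, by at most $\delta2^{n+1}+O(n)$ bits.

\begin{remark}\label{rem:alphabet}
For a larger alphabet, finite or infinite, fix two letters and let $W$ be the set of the $N$ words of length $n$ over them. Place the sources on $W$ and restrict $M$ to $W\times W$. Both proofs go through, with $m=\max_{z\in W}\ell(z)$ as the bound on the number of secret bits in Theorem~\ref{th:main}. To check this bound, suppose that $\enc(x,v)$ is defined for some $x\in W$ and $|v|>m$. With positive probability the covertext is $x$ and the secret text begins with $v$. Alice then transmits no word of $W$, contrary to perfect security.
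\end{remark}

\end{document}
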